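# Near-Optimal Switching Regret on Every Group of Rounds for Multi-Armed Bandits with an Oblivious Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang [Zha26] showed that one bandit algorithm attains $\tilde O(\sqrt{(S+1)KT})$ switching regret for every $S$ when the adversary is oblivious. That algorithm pays for exploration in some rounds with gains made in others, so its guarantee concerns only the total. We ask whether adaptation survives when each of many overlapping groups of rounds needs a guarantee of its own. We give an algorithm whose $S$-switching regret on a group $g$ is, with high probability,
$$\tilde O\big(\sqrt{SK|g|}+\sqrt{KT}\big)$$
for all $g$ and $S$ at once. The dependence on the number of groups is polylogarithmic, and both terms are necessary. In particular, bandit algorithms can be strongly adaptive up to one additive $\tilde O(\sqrt{KT})$ term, however often the comparator switches. The algorithm routes each round through a ladder of learning rates. Prices on the groups ensure that each group pays for fast rates out of its own gains, and doubling scores let a small group reach a fast rate quickly.

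## 1 Introduction

In the adversarial bandit problem, a learner plays one of $K$ arms in each of $T$ rounds and sees only that arm's loss. Its $S$-switching regret compares it with the best arm sequence that changes at most $S$ times. EXP3.S attains $\tilde O(\sqrt{(S+1)KT})$ when tuned to $S$ [ACFS02]. Against an adaptive adversary the tuning cannot be avoided [MZ21]. Zhang [Zha26] recently removed it for oblivious adversaries.

Zhang's algorithm measures how much its experiments have gained over a slow learner, and spends this *credit* on a larger learning rate. The rounds that earn the credit need not be the rounds that bear the extra exploration. This matters when rounds are people. If preferences change often in one population, a larger rate helps that population, while a stable population only pays for it. The same transfer can take place between a volatile period and a quiet one.

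The usual way to exclude such transfers is to require low regret on every member of a family of overlapping groups of rounds [BM07, BL20]. Under bandit feedback, a sleeping-experts algorithm with rate $\eta$ has $S$-switching regret
$$\tilde O\big((S+1)/\eta+\eta K|g|\big)\tag{1}$$
on each group $g$ (see Lemma 2.1). For (1) to give optimal static regret on large groups we need $\eta\approx1/\sqrt{KT}$, and then every switch costs $\sqrt{KT}$. Running Zhang's algorithm on each intersection of groups does not help, because there may be as many intersections as rounds. This raises the following question:

> *Can one bandit algorithm adapt to the unknown number of switches on every group simultaneously, so that no group has to pay for exploration that benefits another?*

**Contribution.** We show that it can, and we determine the rate up to logarithmic factors. For $G$ groups fixed in advance, our algorithm has regret
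$$\big(\sqrt{SK|g|}+\sqrt{KT}\big)\cdot\mathrm{polylog}(G,T,1/\delta)$$
for every group $g$ and every $S$, with probability $1-\delta$ (Theorem 3.1). The first term is what the group would pay if it had a learner to itself and knew $S$. The second is the cost of sharing the learner, and it does not grow with $S$. Theorem 3.3 gives a matching lower bound for every group size and every $S$.

The bound improves on (1) even when $S$ and $|g|$ are known. Let $K=2$, and consider groups of size $T^{3/4}$ with $T^{1/4}$ switches. Our regret is $\tilde O(\sqrt T)$ on each of them, and our static regret on the whole horizon is also $\tilde O(\sqrt T)$. For every $\eta$, one of the two corresponding bounds in (1) is at least $T^{5/8}$.

From [Zha26] we take the observable credit, the random learning rates on dyadic intervals, the separation of main rounds from challenge rounds, and the analysis through a continuation. We add three ingredients:

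1. Prices on the groups turn one budget constraint per group into a single weighted constraint.
2. Doubling scores let a small group obtain a faster rate, without letting overlapping groups spend the same credit many times.
3. Delayed score updates keep each random rate independent of the advantage it tests, although the routing now depends on these rates.

### 1.1 Related Works

**Switching regret without tuning.** The closest work is [Zha26], which treats the single group $[T]$ in expectation. Earlier, Qian and Wei [QW26] used negative static regret to fund exploration, for deterministic losses with a known number of changes. Randomly scheduled tests at many scales come from non-stationary stochastic bandits [AGO19, WL21, SK22]. These results all bound regret summed over the horizon.

**Regret on groups and intervals.** With full information, specialist algorithms [FSSW97, BM07, LS15] give $\tilde O(\sqrt{(S+1)|g|})$ on every group. Daniely, Gonen and Shalev-Shwartz [DGS15] proved that bandit feedback rules this out, even for intervals and $S=0$. Our additive lower bound is a quantitative form of their argument. Lu et al. [LZC+24] recover strong adaptivity by allowing a second observation per round. Nguyen and Mehta [NM24] analyze sleeping bandits with implicit exploration [Neu15], and our base learner is of this kind.

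Blum and Lykouris [BL20] study overlapping groups with one-sided feedback and fixed comparators. Raghavan et al. [RSVW18] study the costs that exploration imposes across groups in stochastic bandits. We know of no earlier algorithm that adapts to the number of switches on overlapping groups at the square-root rate under bandit feedback.

## 2 Preliminaries and Notation

**Notation.** We write $[T]=\{1,\dots,T\}$, $\Delta_K$ for the simplex, $e_a$ for its vertices, and $x_+=\max\{x,0\}$. A *dyadic interval* has the form $\{i2^h+1,\dots,(i+1)2^h\}$. We assume $2\le K\le T=2^n$ and put $H=n+1$. Other horizons can be padded with rounds that lie in no group. Every interval in $[T]$ is a disjoint union of at most $2H$ dyadic intervals. The notation $\tilde O$ hides factors polylogarithmic in $G$, $T$ and $1/\delta$.

**Problem setting.** Before play, the adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^K$ and a family $\mathcal G$ of $G$ subsets of $[T]$, called *groups*. The learner knows $K$, $T$ and $G$. In round $t$ it is told which groups contain $t$, plays an arm $i_t$, and observes $\ell_{t,i_t}$.

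**Groupwise switching regret.** Let $\mathcal U_S$ be the set of sequences $u\in[K]^T$ with at most $S$ switches. Define
$$\mathrm{Reg}_g(S)=\max_{u\in\mathcal U_S}\sum_{t\in g}(\ell_{t,i_t}-\ell_{t,u_t}).$$
Different groups may have different best comparators.

**A base learner.** The learner $\mathrm{Base}(\gamma)$ is given a list of *pairs* $(w,\xi)$. Whenever it is called, each pair announces a weight $w_t\in[0,1]$ and an advice vector $\xi_t\in\Delta_K$. Both may depend on the past.

The learner creates one specialist $e$ for each pair and each start time $s\in[T]$, with weight $w_{t,e}=w_t\mathbb 1\{t\ge s\}$ and advice $\xi_{t,e}=\xi_t$. It outputs the distribution
$$v_t\propto\sum_eP_{t,e}w_{t,e}\xi_{t,e},\qquad P_{t,e}=\exp\Big(\gamma\sum_{t'<t}w_{t',e}\langle v_{t'}-\xi_{t',e},\hat\ell_{t'}\rangle-4K\gamma^2\sum_{t'\le t}w_{t',e}\Big).$$
The sums run over rounds in which it is called, and $v_t$ is uniform if all weights vanish. Each call is *fed* with conditional probability $1/2$, meaning that $i_t\sim v_t$ is played and its loss is reported to this learner. The estimate is
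$$\hat\ell_{t,i}=\frac{\ell_{t,i}\,\mathbb 1\{\text{fed},\ i_t=i\}}{v_{t,i}/2+\gamma}.$$

**Lemma 2.1.** *Let $\gamma,L>0$, and suppose there are $p$ pairs. With probability at least $1-2pTe^{-L}$, every pair and every interval $I$ satisfy*
$$\sum_{t\in I}w_t\langle v_t-\xi_t,\ell_t\rangle\le\frac{2L}\gamma+8K\gamma\sum_{t\in I}w_t,$$
*where the sums run over calls.*

The proof uses standard arguments and appears in Appendix A.1.

## 3 Algorithm: A Ladder of Learning Rates with Group Prices

**Algorithm intuition.** Different groups need different rates at the same time, so we choose a rate for each round. There are levels $j=0,\dots,n$ with doubling rates $\eta_j$. A round enters at level $0$, and each level either *keeps* and plays it or *passes* it upward. Passing exposes every group containing the round to an exploration cost of order $K\eta_j$, which we record as a *fee* $\rho_j$. We want two properties for every group:

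- its total fees are covered by the credit earned on its own rounds;
- if a level is too slow for the group, that level soon passes its rounds.

For the first property, each level maintains multiplicative weights on the groups. A group gains weight when its fees outrun its credit. The *price* of a round is the total weight of the groups that contain it. We sort rounds into bands of nearly equal price and let each band spend only its own credit. Price-weighted fees are then covered by price-weighted credit, which suffices to protect every group. This use of weights as prices follows packing algorithms [PST95], and our update is Prod [CMS07].

For the second property, a threshold on total credit is too slow, since a small group may never reach it. Separate budgets for the groups are unsafe, since one gain may lie in many groups and would be spent by each of them. We instead give every group a tiny stake, which doubles whenever the group earns a fixed amount of credit. A round is passed once the stakes of its groups sum to one. A group therefore needs only logarithmically many doublings. On kept rounds the stakes sum to less than one, so the credit is spent only once, up to a constant factor.

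**Parameters.** Set
$$L=\Big\lceil\log_2\frac{100GT^6}\delta\Big\rceil,\quad\eta_j=2^jH\sqrt{\frac L{KT}},\quad\rho_j=400HK\eta_j,\quad\theta=\rho_0T,\quad R_j=\frac{4HL}{\eta_j}.$$
A *window* of level $j$ is a dyadic interval $W\subseteq[T]$ of length $T/2^j$. We will use
$$\rho_j|W|=\theta=400H^2\sqrt{LKT},\qquad K\eta_j|W|\ge1,\qquad2^jR_j\le\theta.\tag{2}$$

There is one *cell* $(j,W,b)$ for each level $j$, each window $W$ of that level, and each band $b\in\{0,\dots,n-1\}$.

> **Algorithm 1: routing**
>
> Let $\pi_0,\dots,\pi_n$ be uniform distributions on $\mathcal G$. In each round $t$:
>
> 1. For $j=0,1,\dots,n$, until the round is kept:
>    - Compute the price $y_t=\sum_{g\ni t}\pi_j(g)$.
>    - If $y_t\le1/T$, level $j$ passes the round.
>    - Otherwise offer the round to the cell $(j,W,b)$ with $t\in W$ and $2^{-b-1}<y_t\le2^{-b}$. The cell keeps or passes it.
> 2. If every level passes the round, play arm $1$.
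> 3. For each level $j$ whose window $W$ ends at $t$, and each group $g$, compute
> $$F_W(g)=\rho_j\cdot\#\{s\in g\cap W\text{ passed by level }j\},\qquad\bar C_W(g)=3HR_j+\sum_{s\in g\cap W\text{ kept at level }j}c_s,$$
> where $c_s$ is the credit recorded in Algorithm 2. Multiply $\pi_j(g)$ by $1+\frac{F_W(g)-6\bar C_W(g)}{144H\theta}$, and renormalize.

Within a cell, write $\eta=\eta_j$, $\rho=\rho_j$, $R=R_j$ and $|W|=2^d$. A *type* is a pair $\tau=(h,k)$ of nonnegative integers with $h+k\le d$. It stands for tests of length $2^h$ at rate $\gamma_k$. Define
$$\gamma_k=2^k\eta,\qquad r_k=2L/\gamma_k,\qquad Q_k=\lceil r_k/\rho\rceil.$$
The sum of $r_k$ over all types is at most $R$.

The cell's *main learner* is $\mathrm{Base}(\eta)$ with the pairs $(\mathbb 1\{t\in g\},e_a)$ for all groups $g$ and arms $a$. We denote its output by $q_t$. For each type $\tau=(h,k)$, the cell also has a *challenger* $\mathrm{Base}(\gamma_k)$. The challenger has the same pairs, together with the pairs $(w_t,q_t)$ for the weights
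$$1,\qquad\mathbb 1\{t\in g\},\qquad\mathbb 1\{t\notin g\},\qquad1-X_t^\tau,\qquad2^{b+1}y_t-1.\tag{3}$$
Here $g$ ranges over $\mathcal G$, and $X_t^\tau$ is defined below. All these weights lie in $[0,1]$ on kept rounds.

> **Algorithm 2: the cell $(j,W,b)$**
>
> For each group $g$ and type $\tau$, set the score $\sigma_{g,\tau}=0$ and the balance $\beta_{g,\tau}=0$. For each dyadic $J\subseteq W$, of length $2^h$ say, draw $U_J\sim\mathrm{Unif}(0,1)$ and set $k_J=\min\{\lfloor\log_2(1/U_J)\rfloor,d-h\}$.
>
> In each round $t\in W$:
>
> 1. If $t$ is offered, compute $X_t^\tau=\sum_{g\ni t}2^{\sigma_{g,\tau}-L}$ for every type. Pass the round if the cell is closed or some $X_t^\tau\ge1$. Otherwise keep it.
> 2. If $t$ is kept, call the main learner to get $q_t$. Draw a label, which is "main" with probability $1/2$ and otherwise uniform on $\{0,\dots,d\}$.
>    - *Label "main".* Play $i_t\sim q_t$, feed the main learner, and set $Z_t=c_t=0$.
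>    - *Label $h$.* Let $J\ni t$ be dyadic of length $2^h$. The round has type $\tau=(h,k_J)$. Call challenger $\tau$ to get $v_t$, and toss a fair coin. On heads, play $i_t\sim q_t$ and set $Z_t=\ell_{t,i_t}$. On tails, play $i_t\sim v_t$, feed the challenger, and set $Z_t=-\ell_{t,i_t}$. Record the credit $c_t=Z_t+5K\gamma_{k_J}$, and add it to $\beta_{g,\tau}$ for every $g\ni t$.
> 3. *Promotion.* For every $\tau=(h,k)$ with $2^h\mid t$ and every $g$ with $\beta_{g,\tau}\ge2r_k$, increase $\sigma_{g,\tau}$ by one and set $\beta_{g,\tau}=0$.
> 4. *Reset.* If $t$ is offered, then for every $g\ni t$ and $\tau=(h,k)$ such that the number of rounds of $g$ offered so far is a multiple of $Q_k$, set $\sigma_{g,\tau}=\beta_{g,\tau}=0$.
> 5. If the total credit of the cell is at least $\theta$, close the cell.

**Algorithm walkthrough.** On a round with a numerical label, $Z_t$ has mean $\frac12\langle q_t-v_t,\ell_t\rangle$. This is the expected saving over playing $q_t$. The credit $c_t$ adds a subsidy for the challenger's own exploration. With this subsidy, credit is nearly nonnegative under each weight in (3).

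The resets divide the offered rounds of $g$ into *cycles* of at most $Q_k$ rounds. Within a cycle the score only increases. It never exceeds $L$, because at score $L$ every round of $g$ is passed and the balance stays zero.

Closing a cell limits the credit of a window, which keeps the price update stable. A closed cell has already earned enough to pay the fees for the rest of its window.

Finally, for $|J|=2^h$ and every type $(h,k)$,
$$2^{-k-1}\le\Pr(k_J=k)\le2^{-k}.\tag{4}$$

**Theorem 3.1.** *For every loss table, every family $\mathcal G$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_g(S)\le O\Big(\big(L\sqrt{SK|g|}+L^{3/2}\sqrt{KT}\big)\log^4T\Big)$$
*simultaneously for all $g\in\mathcal G$ and $S\ge0$.*

Applying the theorem to the intersections of groups with intervals multiplies $G$ by at most $T^2$, and gives the following.

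**Corollary 3.2.** *With probability at least $1-\delta$, one algorithm has $\mathrm{Reg}_{g\cap I}(S)\le\tilde O(\sqrt{SK|g\cap I|}+\sqrt{KT})$ for all groups $g$, all intervals $I$ and all $S$.*

Both terms are needed already for intervals.

**Theorem 3.3.** *Let $\mathcal G$ consist of all intervals. Suppose an algorithm has $\mathbb E\,\mathrm{Reg}_{[T]}(0)\le B$ on every loss table. Then for every $m\in[T]$ and $S\ge0$, there are a table and an interval $g$ of length $m$ with*
$$\mathbb E\,\mathrm{Reg}_g(S)=\Omega\Big(\min\Big\{m,\ \sqrt{(S+1)Km}+\frac{KT}B\Big\}\Big).$$

Hence $\min\{|g|,\sqrt{SK|g|}+\sqrt{KT}\}$ is the optimal rate, up to logarithmic factors, among algorithms with near-optimal static regret. Appendix B proves Theorem 3.3. It also shows that the groups, and not just the losses, must be oblivious.

**Proof overview.** The regret on $g$ is essentially the regret of the main learners on $g$, minus the savings $\sum_{t\in g}Z_t$. Put $\gamma=\sqrt{S/(K|g|)}$.

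At levels with $\eta_j\le\gamma$, the main learner performs on the kept rounds as though its rate were $\gamma$. The reason is that each interval on which it falls behind has a chance of causing a promotion, and there can be few promotions. The overhead is $\tilde O(1/\eta_j)$ per cell. Level $j$ has $\tilde O(2^j)$ cells, so the overheads sum to $\tilde O(\sqrt{KT})$.

At levels with $\eta_j>\gamma$, switches are cheap and only the exploration cost remains. The price update shows that the savings on $g$ cover this cost.

## 4 Proof of Theorem 3.1

Give each cell its own independent random seeds, and order the cells by level, then window, then band. The losses and groups are fixed, and no level uses information from a higher level. Therefore the rounds and prices offered to a cell are determined by the seeds of earlier cells.

The *continuation* of a cell is Algorithm 2 without line 5, simulated on the same offers and seeds. It agrees with the actual cell through the round in which that cell closes.

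Within a continuation, let $\mathcal K$ be the set of kept rounds and $\mathcal K_\tau$ the set of rounds of type $\tau$. Let $n_g(I)$ count the offered rounds in $g\cap I$, and put $n_g=n_g(W)$. Define
$$A_I(g,a)=\sum_{t\in\mathcal K\cap g\cap I}\langle q_t-e_a,\ell_t\rangle.$$
For a dyadic $J\subseteq W$ of length $2^h$, let $A'_J(g,a)$ be the same sum restricted to rounds with label $h$. Call $J$ a *witness* for $g$ of type $(h,k)$ if $\max_aA'_J(g,a)\ge8r_k$. The witness is *caught* if $k_J=k$.

In the actual run, let $N_j(g)$ count the rounds of $g$ that reach level $j$. Thus $N_{n+1}(g)$ counts those passed by every level. Let $C_j(g)$ and $Z_j(g)$ be the sums of $c_t$ and $Z_t$ over the rounds of $g$ kept at level $j$. Put
$$Z(g)=\sum_{j=0}^nZ_j(g),\qquad\Lambda_j(g)=K\eta_jN_j(g).$$

The next lemma contains all the probabilistic estimates. Its proof is in Appendix A.2.

**Lemma 4.1.** *With probability at least $1-\delta$, statements (a)–(e) hold in the continuation of every cell, for all groups $g$, arms $a$, intervals $I\subseteq W$ and types $\tau=(h,k)$, and (f) holds for all levels $j$ and groups $g$.*

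*(a) $A_I(g,a)\le r_0+8K\eta\,n_g(I)$.*

*(b) Every pair $(w,\xi)$ of challenger $\tau$ satisfies*
$$\sum_{t\in\mathcal K_\tau\cap I}w_tc_t\ge\frac12\sum_{t\in\mathcal K_\tau\cap I}w_t\langle q_t-\xi_t,\ell_t\rangle-r_k.$$
*In particular, the left side is at least $-r_k$ for each weight in (3).*

*(c) If $J\subseteq W$ is dyadic of length $2^h$, then $A_J(g,a)\le2H\big(A'_J(g,a)_++r_k+\gamma_kn_g(J)\big)$.*

*(d) The witnesses for $g$ of type $\tau$ satisfy $\#\mathrm{witnesses}\le2^{k+2}(\#\mathrm{caught}+L)$.*

*(e) If $I$ is a prefix of $W$, then $\sum_{t\in\mathcal K\cap g\cap I}(\ell_{t,i_t}+Z_t-\langle q_t,\ell_t\rangle)\le L/\eta+\eta n_g$.*

*(f) $C_j(g)\le Z_j(g)+10H\Lambda_j(g)+L\theta$.*

We work on this event from now on, and the remaining argument is deterministic. Fix a nonempty group $g$ and a comparator $u\in\mathcal U_S$.

**Step 1: decompose the regret across cells.** For a cell, let $\mathrm{Reg}^q$ be the sum of $\langle q_t-e_{u_t},\ell_t\rangle$ over the rounds of $g$ that it actually keeps.

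Level $j$ has at most $H2^j$ cells, and their counts $n_g$ sum to at most $N_j(g)$. The rounds passed by every level cost at most $N_{n+1}(g)\le\Lambda_{n+1}(g)$. Summing Lemma 4.1(e) over the cells gives
$$\sum_{t\in g}(\ell_{t,i_t}-\ell_{t,u_t})\le\sum_{\text{cells}}\mathrm{Reg}^q+\sum_{j=0}^{n+1}\Lambda_j(g)-Z(g)+\frac{H^2L}{\eta_0}.\tag{5}$$

**Step 2: bound the main learner in two ways.** Let $S_W$ be the number of switches of $u$ inside $W$. Applying Lemma 4.1(a) to each constant segment gives the first bound,
$$\mathrm{Reg}^q\le\frac{2L(S_W+1)}\eta+8K\eta\,n_g.\tag{6}$$
The second bound rests on a count of witnesses.

**Lemma 4.2.** *In the continuation of any cell, the witnesses for $g$ of type $\tau=(h,k)$ satisfy*
$$r_k\cdot\#\mathrm{witnesses}\le O\big(L^2/\eta+HLK\gamma_kn_g\big).$$

*Proof.* Let $J$ be a caught witness, and let $a$ be an arm with $A'_J(g,a)\ge8r_k$. Every kept round of $J$ with label $h$ has type $\tau$. By Lemma 4.1(b) with advice $e_a$, the type-$\tau$ credit on $g\cap J$ is at least $4r_k-r_k=3r_k$.

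The balance $\beta_{g,\tau}$ at the start of $J$ is a sum of credits over an interval. By Lemma 4.1(b) with advice $q_t$, it is at least $-r_k$. Hence either the score is reset during $J$, or it is promoted at the end of $J$.

Each cycle has at most $L$ promotions and one reset. There are at most $1+n_g/Q_k\le1+\rho n_g/r_k$ cycles, so
$$\#\mathrm{caught}\le(L+1)(1+\rho n_g/r_k).$$
Now apply Lemma 4.1(d), using $2^kr_k=2L/\eta$ and $2^k\rho=400HK\gamma_k$. ∎

**Lemma 4.3.** *For every cell and every real $\gamma\ge\eta$,*
$$\mathrm{Reg}^q\le O\Big(\frac{H^3L^2}\eta+\frac{H^2LS_W}\gamma+H^3LK\gamma\,n_g\Big).$$

*Proof.* Choose $k^*\ge0$ with $\gamma_{k^*}\le\gamma<2\gamma_{k^*}$. If $k^*>d$, then $K\gamma\ge1$ by (2), and the claim follows from $\mathrm{Reg}^q\le n_g$. So assume $k^*\le d$.

Take the prefix of $W$ that ends when the cell closes, or all of $W$ if it never closes. Cut this prefix at the multiples of $2^{d-k^*}$ and at the switches of $u$. Split each piece into dyadic intervals. This gives a partition $\mathcal D$ with
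$$|\mathcal D|\le2H(2^{k^*}+S_W).$$

On each $J\in\mathcal D$ the comparator plays one arm $a$. Write $A_J=A_J(g,a)$ and $A'_J=A'_J(g,a)$, so that $\mathrm{Reg}^q=\sum_{J\in\mathcal D}A_J$. If $|J|=2^h$, then $h+k^*\le d$, so $(h,k)$ is a type for every $k\le k^*$. We claim that
$$A_J\le O(H)\Big(r_{k^*}+K\gamma\,n_g(J)+\sum_{k\le k^*}r_k\mathbb 1\{J\text{ is a witness of type }(h,k)\}\Big).\tag{7}$$
There are three cases.

- If $A'_J\ge8r_0$, then $J$ is a witness of type $(h,0)$, and Lemma 4.1(a) gives (7).
- If $A'_J<8r_{k^*}$, then Lemma 4.1(c) with type $(h,k^*)$ gives (7).
- Otherwise $8r_k\le A'_J<16r_k$ for some $1\le k\le k^*$. Then $J$ is a witness of type $(h,k)$, and Lemma 4.1(c) with type $(h,k^*)$ again gives (7).

Sum (7) over $\mathcal D$. The first term contributes $O(H^2L/\eta+H^2LS_W/\gamma)$, and the second contributes $O(HK\gamma n_g)$. For the third, apply Lemma 4.2 to each type with $k\le k^*$. There are at most $H$ values of $h$ and of $k$, and $\sum_{k\le k^*}\gamma_k\le2\gamma$. The third term therefore contributes $O(H^3L^2/\eta+H^3LK\gamma n_g)$. ∎

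**Step 3: show that every group covers its own fees.** We first balance the budget of one cell at the current prices.

**Lemma 4.4.** *In every actual cell, the credit on any one group lies in $[-R,2\theta+R]$. Moreover,*
$$\rho\sum_{t\text{ passed}}y_t\le6\sum_{t\text{ kept}}y_tc_t+8\cdot2^{-b}R.$$

*Proof.* Let $C$ be the total credit of the cell. A single credit is at most $1+5K\eta|W|\le\theta$, so the closing rule gives $C\le2\theta$. Summing Lemma 4.1(b) over the types shows that $C$, the credit on a group, and the credit on its complement are each at least $-R$. This proves the first claim.

Fix a type $\tau=(h,k)$ and write $r=r_k$. Let $C^\tau$ be the total credit of this type. Let $D^\tau$ count the rounds offered while the cell is open that have $X_t^\tau\ge1$. We show that
$$\rho D^\tau\le2C^\tau+4r.\tag{8}$$
If $Q_k=1$, every score of type $\tau$ read in line 1 is zero, so $X_t^\tau\le G2^{-L}<1$. Then $D^\tau=0$, and (8) follows from $C^\tau\ge-r$.

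Otherwise $\rho Q_k\le2r$. Consider one cycle of any group, truncated when the cell closes, and let $\sigma$ be its final score. This cycle contributes at most $Q_k2^{\sigma-L}$ to the sum of $X_t^\tau$ over offered rounds. Hence
$$\rho D^\tau\le2r\sum_{\text{cycles}}2^{\sigma-L}.$$

At each score $i<\sigma$ the cycle earned type-$\tau$ credit at least $2r$. At score $\sigma$ it earned at least $-r$, by Lemma 4.1(b). Its contribution to $\sum_{t\text{ of type }\tau}X_t^\tau c_t$ is therefore at least
$$2^{-L}\big(2r(2^\sigma-1)-r2^\sigma\big)=r2^{\sigma-L}-2r2^{-L}.$$
There are at most $GT$ cycles, and $2^L\ge2GT$. It follows that
$$r\sum_{\text{cycles}}2^{\sigma-L}\le\sum_{t\text{ of type }\tau}X_t^\tau c_t+r\le C^\tau+2r.$$
The last step is Lemma 4.1(b) with weight $1-X_t^\tau$. This proves (8).

Summing (8) over the types bounds the fees charged while the cell is open by $2C+4R$. If the cell closes, the later fees are at most $\rho|W|=\theta\le C$. If it does not close, they are $0\le C+R$. The total fees are thus at most $3C+5R$, and since $y_t\le2^{-b}$,
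$$\rho\sum_{t\text{ passed}}y_t\le2^{-b}(3C+5R).$$
Finally, Lemma 4.1(b) with weight $2^{b+1}y_t-1$, summed over the types, gives
$$2^{-b}C\le2\sum_{t\text{ kept}}y_tc_t+2^{-b}R.$$
Substituting this bound finishes the proof. ∎

The price update turns this weighted inequality into one for each group.

**Lemma 4.5.** *Every group $g$ satisfies $10H\sum_{j=0}^{n+1}\Lambda_j(g)\le Z(g)+24H^2L\theta$.*

*Proof.* Fix a level $j$ and one of its windows $W$. By (2) and Lemma 4.4,
$$0\le F_W(g)\le\theta,\qquad0\le\bar C_W(g)\le6H\theta.$$
Hence $z_W(g)=(F_W(g)-6\bar C_W(g))/(144H\theta)$ lies in $[-\frac14,\frac14]$.

The distribution $\pi_j$ is constant during $W$. The rounds passed because $y_t\le1/T$ have price-weighted fees at most $\theta/T$. Summing Lemma 4.4 over the bands gives
$$\sum_g\pi_j(g)F_W(g)\le6\sum_{t\text{ kept}}y_tc_t+16R_j+\frac\theta T\le6\sum_g\pi_j(g)\bar C_W(g)+\frac\theta T.$$
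The normalizing factor of each update is therefore at most $1+1/T$. There are at most $T$ windows. Since $\pi_j(g)$ starts at $1/G$ and never exceeds $1$,
$$\sum_W\log(1+z_W(g))\le1+\log G\le L.$$

For $|z|\le\frac14$ we have $\log(1+z)\ge z-|z|/4$. Because $F_W$ and $\bar C_W$ are nonnegative, this gives
$$\frac34\sum_WF_W(g)-\frac{15}2\sum_W\bar C_W(g)\le144HL\theta.$$
Here $\sum_WF_W(g)=\rho_jN_{j+1}(g)=200H\Lambda_{j+1}(g)$. By (2), $\sum_W\bar C_W(g)\le C_j(g)+3H\theta$. Together with Lemma 4.1(f), we obtain
$$200H\Lambda_{j+1}(g)\le10Z_j(g)+100H\Lambda_j(g)+232HL\theta.$$
Summing over $j=0,\dots,n$ and rearranging yields
$$100H\sum_{j=0}^{n+1}\Lambda_j(g)\le10Z(g)+200H\Lambda_0(g)+232H^2L\theta.$$
Since $200H\Lambda_0(g)\le\theta$, the lemma follows. ∎

The proof shows that all multipliers in Algorithm 1 lie in $[\frac34,\frac54]$ on our event. To keep the algorithm well defined off this event, we clip them to that range.

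**Step 4: combine the bounds.** Let $\gamma=\sqrt{S/(K|g|)}$. Over the cells of one level, the counts $S_W$ sum to at most $HS$ and the counts $n_g$ sum to at most $|g|$.

At a level with $\eta_j\le\gamma$, Lemma 4.3 bounds the sum of $\mathrm{Reg}^q$ by
$$O\big(H^4L^2/\eta_0+H^3L\sqrt{SK|g|}\big).$$
At a level with $\eta_j>\gamma$, inequality (6) bounds it by
$$2HL/\eta_0+2HL\sqrt{SK|g|}+8\Lambda_j(g).$$
There are $H$ levels, so (5) becomes
$$\sum_{t\in g}(\ell_{t,i_t}-\ell_{t,u_t})\le O\Big(H^4L\sqrt{SK|g|}+\frac{H^5L^2}{\eta_0}\Big)+9\sum_{j=0}^{n+1}\Lambda_j(g)-Z(g).$$
By Lemma 4.5, the last two terms together are at most $24H^2L\theta$. Both $H^5L^2/\eta_0$ and $H^2L\theta$ are $O(H^4L^{3/2}\sqrt{KT})$. The event of Lemma 4.1 does not depend on $g$, $S$ or $u$, so Theorem 3.1 follows. ∎

## 5 Conclusion

Adapting to an unknown number of switches does not require one group of rounds to subsidize another. Every group can have the regret of a private, optimally tuned learner plus $\sqrt{KT}$, up to logarithmic factors, and this additive term is unavoidable.

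We have not optimized the logarithms, and for the single group $[T]$ they are worse than in [Zha26]. The running time is linear in $G$, so an oracle-efficient version would be useful. We also leave open whether the trade-off in Theorem 3.3 is attainable when $B$ is much larger than $\sqrt{KT}$.

## Appendix A: Omitted Details in Sections 2 and 4

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $x$ ever exceeds $e^L$ with probability at most $xe^{-L}$.

### A.1 Proof of Lemma 2.1

Let $\mathbb E_t$ denote expectation given the history up to and including the output $v_t$. Define
$$x_{t,e}=\gamma w_{t,e}\langle v_t-\xi_{t,e},\hat\ell_t\rangle,\qquad\varepsilon_{t,i}=\ell_{t,i}-\mathbb E_t\hat\ell_{t,i}=\frac{\gamma\ell_{t,i}}{v_{t,i}/2+\gamma}.$$
Since $0\le\gamma\hat\ell_{t,i}\le1$, we have $|x_{t,e}|\le1$. We also have $\langle v_t,\varepsilon_t\rangle\le2K\gamma$ and $\gamma\,\mathbb E_t\hat\ell_{t,i}^2\le\varepsilon_{t,i}$. Using $(a-b)^2\le a^2+b^2$ for $a,b\ge0$, and then Jensen's inequality,
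$$\mathbb E_tx_{t,e}^2\le\gamma w_{t,e}\langle v_t+\xi_{t,e},\varepsilon_t\rangle.\tag{9}$$

The definition of $v_t$ gives $\sum_eP_{t,e}w_{t,e}(v_t-\xi_{t,e})=0$. Together with (9) and the bound $e^x\le1+x+x^2$ for $|x|\le1$, this implies
$$\mathbb E_t\sum_eP_{t,e}e^{x_{t,e}}\le\sum_eP_{t,e}\big(1+2\gamma w_{t,e}\langle v_t,\varepsilon_t\rangle\big)\le\sum_eP_{t,e}e^{4K\gamma^2w_{t,e}}.$$
Thus $\sum_e\exp\big(\sum_{s\le t}(x_{s,e}-4K\gamma^2w_{s,e})\big)$ is a supermartingale started at $pT$.

For each specialist, (9) also gives
$$\mathbb E_te^{-x_{t,e}}\le1-\gamma w_{t,e}\langle v_t-\xi_{t,e},\ell_t\rangle+2\gamma w_{t,e}\langle v_t,\varepsilon_t\rangle.$$
Thus
$$\exp\Big(\sum_{s\le t}\big(\gamma w_{s,e}\langle v_s-\xi_{s,e},\ell_s\rangle-x_{s,e}-4K\gamma^2w_{s,e}\big)\Big)$$
is a supermartingale started at $1$.

With probability at least $1-2pTe^{-L}$, none of these processes ever exceeds $e^L$. Take the specialist that starts at $\min I$, add its two exponents at time $\max I$, and divide by $\gamma$. ∎

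### A.2 Proof of Lemma 4.1

Hoeffding's lemma and Ville's inequality give the following fact. Suppose each martingale difference $Y_t$ lies in a predictable interval of length at most $2w_t$, where $w_t\in[0,1]$ is predictable. Then for fixed $\gamma>0$, with probability at least $1-e^{-L}$, all partial sums satisfy
$$\sum Y_t\le\frac L\gamma+\frac\gamma2\sum w_t.\tag{10}$$

Fix a cell and condition on the seeds of all earlier cells. Its offers are then deterministic. Its own seeds are the variables $U_J$ and, for each round of $W$, a label, a coin and a uniform variable used to sample the arm. For parts (a), (b), (c) and (e), we reveal all $U_J$ at the start and the other seeds as they are used.

**(a)** The cell decides to keep a round before it looks at the label. Each call to the main learner is therefore fed with probability $1/2$, and Lemma 2.1 applies.

**(b)** On a round of type $\tau$, the variable $Z_t\in[-1,1]$ has conditional mean $\frac12\langle q_t-v_t,\ell_t\rangle$. Apply (10) with rate $\gamma_k$ to each pair and each start time. With sums over $\mathcal K_\tau\cap I$,
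$$\sum w_tZ_t\ge\frac12\sum w_t\langle q_t-v_t,\ell_t\rangle-\frac L{\gamma_k}-\frac{\gamma_k}2\sum w_t.$$
By Lemma 2.1, replacing $v_t$ by $\xi_t$ costs at most $L/\gamma_k+4K\gamma_k\sum w_t$. The subsidy $5K\gamma_k\sum w_t$ covers both terms that are proportional to $\sum w_t$.

**(c)** The label equals $h$ with probability $\mu=1/(2(d+1))\ge1/(2H)$. Apply (10) with rate $\gamma_k$ to the differences
$$(\mu-\mathbb 1\{\text{label}=h\})\langle q_t-e_a,\ell_t\rangle$$
over the kept rounds of $g\cap J$. This gives $\mu A_J(g,a)\le A'_J(g,a)+r_k+\gamma_kn_g(J)$, which implies (c).

**(d)** List the dyadic intervals of length $2^h$ in $W$ as $J_1,J_2,\dots$, in order. Condition on all seeds of the cell except $U_{J_1},U_{J_2},\dots$. We claim that whether $J_i$ is a witness is determined by $U_{J_1},\dots,U_{J_{i-1}}$.

The later variables are not used before $J_i$ ends. During $J_i$, the variable $U_{J_i}$ affects only three things: the play on rounds with label $h$, the challengers of types $(h,\cdot)$, and the balances of those types. None of these affects routing during $J_i$, for the following reasons.

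- Those balances affect scores only after the last round of $J_i$ has been played.
- Resets depend only on the offers.
- The main learner and the other challengers receive no feedback from rounds with label $h$.
- The continuation has no closing rule.

By induction on the round, the scores read in line 1, the set of kept rounds, and the vectors $q_t$ throughout $J_i$ do not depend on $U_{J_i}$. This proves the claim.

By (4), each witness is therefore caught with conditional probability at least $2^{-k-1}$. Since
$$1-2^{-k-1}(1-e^{-1})\le\exp(-2^{-k-2}),$$
the process $\exp(2^{-k-2}\#\mathrm{witnesses}-\#\mathrm{caught})$, counted over $J_1,\dots,J_i$, is a supermartingale in $i$. Ville's inequality gives (d).

**(e)** On a kept round, $\ell_{t,i_t}+Z_t$ lies in $[0,2]$ and has conditional mean $\langle q_t,\ell_t\rangle$. Apply (10) with rate $\eta$.

**(f)** In one cell, condition also on all the labels. For a dyadic $J$ of length $2^h$, let $m_J$ count the offered rounds in $g\cap J$ with label $h$. Then $\sum_Jm_J\le n_g$.

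The variables $V_J=m_J2^{k_J}/|W|$ are independent and lie in $[0,1]$. By (4), $\mathbb E\,2^{k_J}\le H$. Put $V=\sum_JV_J$. Since $e^v\le1+2v$ on $[0,1]$,
$$\mathbb E\exp\big(V-2Hn_g/|W|\big)\le1.$$
This holds conditionally on all earlier cells. The product of these exponentials over the cells of level $j$ therefore has mean at most one. With probability at least $1-e^{-L}$,
$$\sum_{\text{cells of level }j}V\le2HN_j(g)/|W|+L.$$
The total subsidy $C_j(g)-Z_j(g)$ is at most $5K\eta_j|W|$ times the left side. Since $5K\eta_j|W|\le\theta$, this gives (f).

**Union bound.** There are at most $2T^2$ cells. Each has at most $T^2$ types, and each base learner has at most $6GT^2$ specialists. Parts (a)–(e) fail in a given cell with probability at most $24GT^4e^{-L}$. Part (f) fails with probability at most $HGe^{-L}$ overall. The total is at most $100GT^6e^{-L}\le\delta$. ∎

## Appendix B: Lower Bounds

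### B.1 Proof of Theorem 3.3

It suffices to exhibit random tables, since averaging then yields a fixed one.

*The first term.* Theorem 5.1 of [ACFS02] gives, for each horizon $m'$, a distribution on tables under which every algorithm has expected static regret at least $\frac1{20}\min\{m',\sqrt{Km'}\}$. Split $g=[m]$ into $s=\min\{S+1,m\}$ intervals of length at least $m/(2s)$, and use an independent hard table on each. The comparator may switch between the intervals, so
$$\mathbb E\,\mathrm{Reg}_g(S)=\Omega\big(\min\{m,\sqrt{(S+1)Km}\}\big).$$

*The second term.* Put $\Delta=\min\{\frac18,\frac{KT}{512Bm}\}$. It remains to prove a lower bound of $\Omega(\Delta m)$. If $\Delta<8B/(KT)$, then $\Delta^2\le1/(64m)$, and the first bound already suffices. So assume $\Delta\ge8B/(KT)$.

Under $\mathbb P_0$, let all losses be independent Bernoulli variables, with mean $\frac12-\Delta$ for arm $1$ and mean $\frac12$ for the other arms. The static guarantee bounds the expected number of pulls of the other arms by $B/\Delta$.

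There are at least $K/2$ other arms and at least $T/(2m)$ disjoint intervals of length $m$. Hence for some arm $a\ne1$ and some such interval $g$, the number $N$ of pulls of $a$ in $g$ satisfies
$$\mathbb E_0N\le\frac{4Bm}{\Delta KT}\le\frac m2.$$

Let $\mathbb P_1$ lower the mean of arm $a$ on $g$ to $\frac12-2\Delta$. By the chain rule, the KL divergence between the laws of the transcript under $\mathbb P_0$ and $\mathbb P_1$ is at most $16\Delta^2\,\mathbb E_0N\le\frac18$. Pinsker's inequality gives $\mathbb E_1N\le3m/4$. Under $\mathbb P_1$, every other arm is worse than $a$ by at least $\Delta$ on $g$. Therefore $\mathbb E_1\mathrm{Reg}_g(0)\ge\Delta m/4$. ∎

### B.2 The Groups Must Be Oblivious

The next construction adapts those of [MZ21, QW26]. In those works the adversary changes the losses once the learner finds an opportunity. Here it changes only the group membership.

**Proposition B.1.** *Let $K=2$, $S\ge1$ and $M=\max\{6,\lceil16B/S\rceil\}$, with $SM\le T$. Suppose the loss table is fixed in advance, but membership in one group $g$ may depend on past arms. If an algorithm always has $\mathbb E\,\mathrm{Reg}_g(0)\le B$, then on some instance $\mathbb E\,\mathrm{Reg}_{[T]}(2S)\ge T/(8M)$.*

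For $B=\tilde O(\sqrt T)$ and $S\le\sqrt T$, this lower bound is $\tilde\Omega(S\sqrt T)$.

*Proof.* Form $S$ phases, each consisting of $M$ slots of $w=\lfloor T/(SM)\rfloor$ rounds. Arm $1$ always has loss $\frac12$. In each phase, arm $2$ has loss $0$ in one independent, uniformly random slot and loss $1$ elsewhere. In leftover rounds both arms have loss $\frac12$. The group $g$ contains the rounds of each phase up to and including the first observed zero, or the whole phase if no zero is observed.

Fix a phase, and condition on the earlier phases and the learner's seeds. Let $x$ be the number of slots in which the learner would pull arm $2$ if it saw no zero. It finds the zero with probability $x/M$. The expected number of pulls in $g$ with loss $1$ is at least
$$\frac1M\Big(\frac{x(x-1)}2+(M-x)x\Big)\ge\frac{x(M-1)}{2M}.$$
The expected regret to arm $1$ on $g$ in this phase is thus at least $x(M-3)/(4M)\ge x/8$.

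Summing over phases, the expected number of phases in which the zero is found is at most $8B/M\le S/2$. The sequence that plays the best arm in every round has at most $2S$ switches. Against it, regret is nonnegative in every round, and each missed slot costs $w/2$. The expected regret is therefore at least $Sw/4\ge T/(8M)$. ∎

**AI methodology statement.** This paper, including its algorithm and proofs, was produced by an AI system. It has not been refereed or formally verified.
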